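# A Sharp Correlation Margin for Multiagent Systems with Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable stability tests for multiagent systems with packet loss usually assume that the links fail independently or all at once. Hespe, Datar and Werner showed that one such test tolerates sufficiently small correlations, and asked for an explicit margin. For identical linear agents with stable decoupled dynamics on a fixed undirected graph, we give agent-sized linear matrix inequalities that are feasible whenever theirs are and that cover a larger class of history-dependent loss processes. Suppose the inequalities certify a mean-square decay rate $r<1$ for independent links, and let $d\ge2$ be the maximum degree. Then stability persists if the conditional correlations of adjacent links are bounded in magnitude by some $c<(1-r)/(r(d-1))$, whatever the other correlations are. This bound is sharp for $r\ge 1/d$ and admits all correlations for $r<1/d$. For rank-one coupling and one fixed conditional success probability, the test with one Lyapunov matrix per Laplacian eigenvalue is necessary and sufficient for stability under arbitrary correlation, on every graph.

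## I. Introduction

A multiagent system (MAS) of identical agents can often be analysed at the cost of a single agent by diagonalising the graph Laplacian [2]. Packet loss obstructs this decomposition, because $m$ unreliable links generate $2^m$ Laplacians that in general do not commute. Moreover, wireless links share a medium, so their failures may depend on each other and on the past.

Most scalable results treat one of two extremes. If all links fail together, the system still splits into one subsystem per Laplacian eigenvalue [3], [4]. If the links are independent, the variance of the random Laplacian is again a Laplacian, which leads to the agent-sized conditions of [5]–[8]. Correlated links are treated in [3], [4], [9] for *given* statistics, through matrices that grow with the network, and in [10] by perturbation analysis of first-order consensus.

The closest work is that of Hespe, Datar and Werner [1]. Their linear matrix inequality (LMI) test [1, Thm. 3] guarantees mean-square stability for a polytope of Markov chains generated by independent links. They prove that this polytope has non-empty relative interior [1, Thm. 6] and leave the size of the resulting margin open. As we show below, the margin contained in the polytope decays exponentially with $m$, unless the link probabilities are unrestricted. We therefore work with a different uncertainty set, which constrains only links that share an agent.

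Section II introduces this set, and Section III derives the stability test. Section IV determines the margin and identifies a case in which the test is exact. Examples and conclusions follow in Sections V and VI.

### A. Contribution

We strengthen the main result of [1] in three ways.

1. Theorem 3 is a stability test with an adjustable level of correlation and no Markov assumption. It contains [1, Thm. 3] (Proposition 4). Section V-B gives agents for which it certifies all correlations on every graph, while the test of [1] fails even for independent links.
2. Theorem 6 answers the question of [1] with a margin that depends only on the certified decay rate and the maximum degree. It is the best possible margin in terms of these two quantities.
3. Theorem 7 shows that the test is exact under arbitrary correlation if the coupling has rank one and the conditional success probability is fixed. In that case, stability under simultaneous loss implies stability under every other correlation. This implication fails for general coupling.

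Several tools are borrowed. Edge coordinates appear in [3], [4], edgewise multipliers in [1], [8], and the Hadamard product description of correlated gains in [9]. The $H_2$ criterion for a single random gain is classical, see [9, Lemma 3.1].

### B. Definitions & Notation

We write $\otimes$ and $\circ$ for the Kronecker and entrywise products, and $\|\xi\|_X^2=\xi^\top X\xi$. For a symmetric block matrix $Q$, $Q(\xi,\omega)$ denotes its quadratic form at the stacked vector $(\xi,\omega)$, and likewise for more blocks. A matrix is Schur if its spectral radius is less than one.

The nominal graph is simple and undirected, with $N$ vertices, $m\ge1$ edges and maximum degree $d$. Two distinct edges are adjacent if they share a vertex. Let $D\in\mathbb R^{N\times m}$ be an oriented incidence matrix, $L^0=DD^\top$ and $W=D^\top D$. Then $W_{ee}=2$, $W_{ef}=\pm1$ for adjacent edges, and all other entries vanish.

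The matrices $L^0$ and $W$ have the same set $\Lambda$ of non-zero eigenvalues. We write $\lambda_2=\min\Lambda$ and $\lambda_N=\max\Lambda\ge2$.

## II. Multiagent Systems with Correlated Packet Loss

### A. System & Packet Loss Model

The system is

$$x_{k+1}=\bigl(I_N\otimes A+L(\theta_k)\otimes C\bigr)x_k,\qquad L(\theta)=D\operatorname{diag}(\theta)D^\top, \tag{1}$$

where $\theta_k\in\{0,1\}^m$ marks the successful links. The matrices $A,C\in\mathbb R^{n\times n}$ are called $A^d,A^c$ in [1]. Let $\Pi$ be the orthogonal projection onto $\operatorname{range}(L^0)\otimes\mathbb R^n$. The component $(I-\Pi)x_k$ evolves under $I_N\otimes A$, regardless of the losses.

Fix $0\le\rho_l\le\rho_u\le1$. For $\gamma\ge2$, let $\mathcal D_\gamma$ be the set of distributions on $\{0,1\}^m$ whose mean $p$ lies in $[\rho_l,\rho_u]^m$ and whose covariance matrix $\Sigma$ satisfies

$$\Sigma\circ W\preceq\gamma\,(\Sigma\circ I_m). \tag{2}$$

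Covariances of non-adjacent links do not enter (2).

**Definition 1.** A process $\{\theta_k\}$ is *$\gamma$-admissible* if, for all $k\ge0$, the conditional distribution of $\theta_k$ given $\theta_0,\dots,\theta_{k-1}$ lies in $\operatorname{conv}\mathcal D_\gamma$ almost surely. The MAS is *$\gamma$-robustly stable* if $\mathbb E\|x_k\|^2\to0$ for every $x_0$ and every $\gamma$-admissible process.

### B. Distributions with Bounded Correlation

We say that a distribution has *adjacent correlation at most $c$* if $|\Sigma_{ef}|\le c\sqrt{\Sigma_{ee}\Sigma_{ff}}$ for all adjacent $e,f$.

**Lemma 1.** *Every distribution satisfies (2) with $\gamma=\lambda_N$. A distribution with adjacent correlation at most $c$ satisfies (2) with $\gamma=2+2c(d-1)$.*

*Proof.* The Schur product theorem gives $\Sigma\circ(\lambda_NI-W)\succeq0$, which is the first claim.

For the second, take $y\in\mathbb R^m$ and put $s_e=|y_e|\sqrt{\Sigma_{ee}}$. Each edge is adjacent to at most $2(d-1)$ others, and $s_es_f\le(s_e^2+s_f^2)/2$. Hence

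$$y^\top(\Sigma\circ W)y\le2\sum_es_e^2+c\sum_e\sum_{f\text{ adjacent to }e}s_es_f\le\bigl(2+2c(d-1)\bigr)\sum_es_e^2.\qquad\blacksquare$$

Thus $\gamma=2$ includes independent links, while $\gamma=\lambda_N$ permits every correlation.

The uncertainty set of [1] consists of the Markov chains whose transition rows lie in $\operatorname{conv}\hat{\mathbf t}_m$. Here $\hat{\mathbf t}_m\subseteq\mathcal D_2$ is the set of product distributions with means in $\{\rho_l,\rho_u\}^m$. After its prescribed initial mode, each such chain is $2$-admissible. Therefore $2$-robust stability implies robust mean-square stability in the sense of [1].

Our necessity results use the following distributions. Given $\rho,c\in[0,1]$, put $\sigma^2=\rho(1-\rho)$ and define $\pi_c^s$ on $\{0,1\}^s$ as a mixture. With probability $1-c$ the coordinates are independent Bernoulli$(\rho)$ variables, and with probability $c$ they are copies of a single such variable. The covariance matrix is $\sigma^2((1-c)I+c\mathbf 1\mathbf 1^\top)$. We call independent draws from $\pi_1^m$ *simultaneous loss*.

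**Lemma 2.** *Let $\rho\in[\rho_l,\rho_u]$, $c\in[0,1]$ and $\gamma=2+c(\lambda_N-2)$.*

*i) We have $\pi_c^m\in\mathcal D_\gamma$. Under this distribution, $\mathbb E\|(L(\theta)-\rho L^0)u\|^2=\gamma\lambda_N\sigma^2$ for every unit eigenvector $u$ of $L^0$ with eigenvalue $\lambda_N$.*

*ii) Suppose that $\gamma=\lambda_N$, or that the graph is regular and bipartite. Then there are such an eigenvector $u$ and a distribution in $\mathcal D_\gamma$ under which $L(\theta)u=\ell u$, where the random scalar $\ell$ has mean $\rho\lambda_N$ and variance $\gamma\lambda_N\sigma^2$. In the regular bipartite case, $\lambda_N=2d$ and the distribution has adjacent correlation at most $c$.*

*Proof.* i) Here $\Sigma\circ W=\sigma^2(2(1-c)I+cW)\preceq\gamma\sigma^2I$. The second claim follows from

$$\mathbb E\bigl[(L(\theta)-\rho L^0)^2\bigr]=D(\Sigma\circ W)D^\top=\sigma^2\bigl(2(1-c)L^0+c(L^0)^2\bigr).$$

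ii) For $\gamma=\lambda_N$, take $\pi_1^m$.

A $d$-regular bipartite graph splits into $d$ perfect matchings by König's edge colouring theorem. Let $u$ equal $1/\sqrt N$ on one side and $-1/\sqrt N$ on the other. The Laplacian of each matching maps $u$ to $2u$. Since $\lambda_N\le2d$ for every graph, we have $\lambda_N=2d$.

Draw $\zeta\sim\pi_c^d$ and give every edge of the $j$th matching the value $\zeta_j$. Adjacent edges lie in different matchings, so the adjacent correlation is at most $c$ and Lemma 1 applies. Finally, $\ell=2\sum_j\zeta_j$ has mean $2d\rho$ and variance $4d\sigma^2(1+c(d-1))=\gamma\lambda_N\sigma^2$. $\blacksquare$

## III. Uncertain Loss Distributions

### A. Distributionally Robust Stability Test

Choose intervals $[\alpha_j,\beta_j]\subset(0,\infty)$, $j=1,\dots,J$, that cover $\Lambda$. Single points are allowed. Each interval receives its own Lyapunov matrix.

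Lost packets move energy between the eigenspaces of $L^0$, so the intervals cannot be treated separately. The idea is to bound the cost of this transfer by a function that is affine in the eigenvalue. Such a function is local in edge coordinates, and its expectation is controlled by (2).

**Theorem 3.** *Let $r\ge0$ and $\gamma\ge2$. Suppose there are $n\times n$ matrices $X_1,\dots,X_J\succ0$ and $Y_0,Y_1\succeq0$, and a symmetric $2n\times2n$ matrix $Q$, such that*

$$\begin{bmatrix}A&\lambda C\end{bmatrix}^\top X_j\begin{bmatrix}A&\lambda C\end{bmatrix}+\lambda Q\preceq\begin{bmatrix}rX_j&0\\0&0\end{bmatrix}, \tag{3a}$$

$$\lambda C^\top X_jC\preceq Y_0+\lambda Y_1 \tag{3b}$$

*for all $j$ and $\lambda\in\{\alpha_j,\beta_j\}$, and*

$$p(1-p)(Y_0+\gamma Y_1)\preceq\begin{bmatrix}I\\pI\end{bmatrix}^\top Q\begin{bmatrix}I\\pI\end{bmatrix}\quad\text{for all }p\in[\rho_l,\rho_u]. \tag{3c}$$

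*Then, for every $\gamma'\ge\gamma$ and every $\gamma'$-admissible process,*

$$\mathbb E\|\Pi x_k\|^2\le K\,(r\gamma'/\gamma)^k\,\|\Pi x_0\|^2, \tag{4}$$

*where $K=\max_j\lambda_{\max}(X_j)/\min_j\lambda_{\min}(X_j)$. In particular, the MAS is $\gamma$-robustly stable if $r<1$ and $A$ is Schur.*

*Proof.* The left side of (3a) is convex in $\lambda$, and (3b) is affine in $\lambda$. Both conditions therefore hold on all of $[\alpha_j,\beta_j]$. The lower right block of (3a) shows that $Q(0,\omega)\le0$ for all $\omega$.

Take a singular value decomposition $D=\sum_{i=1}^s\sqrt{\mu_i}\,u_iv_i^\top$ with $\mu_i\in\Lambda$. For each $i$, let $X^{(i)}$ be the matrix $X_j$ of an interval containing $\mu_i$. Define

$$V(x)=\sum_{i=1}^s\|\xi_i\|_{X^{(i)}}^2,\qquad\xi_i=(u_i^\top\otimes I)x.$$

Fix $x$, let $\theta$ have a distribution in $\mathcal D_{\gamma'}$ with mean $p$, and let $x^+$ be the next state. Introduce the edge signals

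$$z=(D^\top\otimes I)x,\qquad w=(\operatorname{diag}(p)\otimes I)z,\qquad\tilde w=(\operatorname{diag}(\theta-p)\otimes I)z,$$

and put $\omega_i=\mu_i^{-1/2}(v_i^\top\otimes I)w$ and $\eta_i=(v_i^\top\otimes I)\tilde w$. By (1),

$$\xi_i^+=A\xi_i+\mu_iC\omega_i+\sqrt{\mu_i}\,C\eta_i.$$

Since $\mathbb E\eta_i=0$, it follows that

$$\mathbb EV(x^+)=\sum_i\|A\xi_i+\mu_iC\omega_i\|_{X^{(i)}}^2+R,\qquad R=\sum_i\mu_i\,\mathbb E\|C\eta_i\|_{X^{(i)}}^2.$$

We estimate $R$ in edge coordinates:

$$\begin{aligned}
R&\le\mathbb E\bigl[\tilde w^\top(I_m\otimes Y_0+W\otimes Y_1)\tilde w\bigr]\\
&=z^\top\bigl((\Sigma\circ I_m)\otimes Y_0+(\Sigma\circ W)\otimes Y_1\bigr)z\\
&\le\sum_ep_e(1-p_e)\,z_e^\top(Y_0+\gamma'Y_1)z_e\\
&\le\frac{\gamma'}{\gamma}\sum_eQ(z_e,w_e).
\end{aligned}$$

The first line uses (3b), $Y_0\succeq0$ and $W=\sum_i\mu_iv_iv_i^\top$. The third uses (2) and $Y_1\succeq0$. The fourth uses (3c) and $Y_0\succeq0$.

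Now extend $v_1,\dots,v_s$ to an orthonormal basis of $\mathbb R^m$. The last sum is invariant under this change of basis. Moreover, $(v_i^\top\otimes I)z$ equals $\sqrt{\mu_i}\,\xi_i$ for $i\le s$ and vanishes for $i>s$. Thus

$$\sum_eQ(z_e,w_e)=\sum_{i\le s}\mu_iQ(\xi_i,\omega_i)+\sum_{i>s}Q\bigl(0,(v_i^\top\otimes I)w\bigr)\le\sum_{i\le s}\mu_iQ(\xi_i,\omega_i).$$

Using $\gamma'/\gamma\ge1$ and (3a), we obtain

$$\mathbb EV(x^+)\le\frac{\gamma'}{\gamma}\sum_{i\le s}\Bigl(\|A\xi_i+\mu_iC\omega_i\|_{X^{(i)}}^2+\mu_iQ(\xi_i,\omega_i)\Bigr)\le\frac{r\gamma'}{\gamma}V(x). \tag{5}$$

The expectation $\mathbb EV(x^+)$ is linear in the distribution of $\theta$, so the bound by $(r\gamma'/\gamma)V(x)$ extends to $\operatorname{conv}\mathcal D_{\gamma'}$. The state $x_k$ is determined by $\theta_0,\dots,\theta_{k-1}$. Conditioning on these variables and iterating gives (4). If $A$ is Schur, then $(I-\Pi)x_k\to0$ as well. $\blacksquare$

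*Remark.* Condition (3c) has an exact finite form. For $\rho_l=\rho_u$ it is a single LMI. Otherwise, a symmetric quadratic matrix polynomial is positive semidefinite on $[\rho_l,\rho_u]$ if and only if it equals $[I\ \ pI]\,S\,[I\ \ pI]^\top+(p-\rho_l)(\rho_u-p)T$ for some $S,T\succeq0$ [11]. For fixed $r$ and $\gamma$, (3) is therefore a semidefinite program whose size depends only on $n$ and $J$.

### B. Block-Repeated Lyapunov Matrices

Written with quadratic forms, the hypothesis of [1, Thm. 3] is as follows. There are $\tilde X\succ0$ with $A^\top\tilde XA\prec\tilde X$ and a symmetric $P$ such that

$$P\bigl(\sqrt p\,z_1,\sqrt{1-p}\,z_1,\sqrt p\,z_2,z_1,z_2\bigr)>0, \tag{6a}$$

$$\|A\xi+\sqrt\lambda\,w_1\|_{\tilde X}^2+2\|w_2\|_{\tilde X}^2+P\bigl(w_1,w_2,w_3,w_3,\sqrt\lambda\,C\xi\bigr)<\|\xi\|_{\tilde X}^2 \tag{6b}$$

for all $p\in[\rho_l,\rho_u]$, $\lambda\in\{\lambda_2,\lambda_N\}$, $(z_1,z_2)\ne0$ and $(\xi,w_1,w_2,w_3)\ne0$.

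**Proposition 4.** *If the hypothesis of [1, Thm. 3] holds, then $A$ is Schur and (3) is feasible for $\gamma=2$ and some $r<1$, with the single interval $[\lambda_2,\lambda_N]$ and $X_1=\tilde X$.*

*Proof.* The matrix $A$ is Schur because $A^\top\tilde XA\prec\tilde X$. By strictness, (6b) remains true when its right side is multiplied by some $r\in(0,1)$. Define

$$q(z,w_1)=\max_{w_2,w_3}\ \bigl[\,2\|w_2\|_{\tilde X}^2+P(w_1,w_2,w_3,w_3,z)\bigr].$$

Setting $\xi=w_1=0$ in (6b) shows that the bracket is strictly concave in $(w_2,w_3)$. Hence $q$ is a well-defined quadratic form.

Take $Q(\xi,\omega)=q(C\xi,C\omega)$, $Y_0=0$ and $Y_1=C^\top\tilde XC$. Then (3b) holds with equality. Inserting $w_1=\sqrt\lambda\,C\omega$ into (6b) and maximising over $w_2,w_3$ gives (3a). Finally, (6a) with $z_1=\sqrt p\,z$ and $z_2=z$ gives $q(z,pz)\ge2p(1-p)\|z\|_{\tilde X}^2$, which implies (3c). $\blacksquare$

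For the Lyapunov functions used in [1], the multipliers can be removed without loss. Define

$$\Phi_p(X)=(A+p\lambda_NC)^\top X(A+p\lambda_NC)+\gamma\lambda_N\,p(1-p)\,C^\top XC.$$

For $\gamma=2$ and $\gamma=\lambda_N$, this is the familiar expression for independent links [6], [7] and for simultaneous loss [4], respectively.

**Corollary 5.** *Let $\gamma\in[2,\lambda_N]$, $r\ge0$ and $X\succ0$. The inequality $\mathbb E\|x^+\|_{I\otimes X}^2\le r\|x\|_{I\otimes X}^2$ holds for all $x$ and all distributions in $\mathcal D_\gamma$ if and only if*

$$A^\top XA\preceq rX\qquad\text{and}\qquad\Phi_{\rho_u}(X)\preceq rX. \tag{7}$$

*In that case (3) is feasible with $J=1$ and $X_1=X$.*

*Proof.* For necessity, the states $x=\mathbf 1\otimes\xi$ give the first inequality. The states $x=u\otimes\xi$ and Lemma 2 i) with $\rho=\rho_u$ give the second.

Conversely, assume (7). Take the interval $[\lambda_2,\lambda_N]$, $Y_0=0$ and $Y_1=C^\top XC$, so that (3b) holds. Define $Q$ by equality in (3a) at $\lambda=\lambda_N$. By (7), (3a) also holds at $\lambda=0$, and hence at $\lambda_2$ by convexity.

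Condition (3c) now reads $\Phi_p(X)\preceq rX$. It holds at $p=0$ and $p=\rho_u$ by (7). It holds in between because the coefficient of $p^2$ in $\Phi_p(X)$ is $\lambda_N(\lambda_N-\gamma)C^\top XC\succeq0$. The claimed decrease follows from (5) for $\Pi x$ and from $A^\top XA\preceq rX$ for $(I-\Pi)x$. $\blacksquare$

*Remark.* In the proof of Proposition 4, evaluate (3a) at $\lambda=\lambda_N$ and $\omega=\rho_u\xi$, and apply (3c). This shows that every solution $\tilde X$ of the test in [1] satisfies (7) with $\gamma=2$ and some $r<1$. Since (7) does not contain $\rho_l$, that test can only succeed for systems that remain stable when $\rho_l$ is lowered to zero.

## IV. Characterisation of the Robustness Margin

### A. An Explicit Margin

We first show why the polytope of [1] does not provide a scalable margin. Every distribution in $\operatorname{conv}\hat{\mathbf t}_m$ gives probability at most $\rho_u^m$ to $\theta=\mathbf 1$ and at most $(1-\rho_l)^m$ to $\theta=0$. For $\rho\in(0,1)$, the polytope can therefore contain $\pi_c^m$ only if

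$$c\le\min\bigl\{\rho_u^m/\rho,\ (1-\rho_l)^m/(1-\rho)\bigr\}.$$

Unless $[\rho_l,\rho_u]=[0,1]$, this bound is exponentially small in $m$. The next result does not involve $m$ at all.

**Theorem 6.** *Let $d\ge2$ and $r\in(0,1)$, and define*

$$c_*=\frac{1-r}{r\,(d-1)}. \tag{8}$$

*i) Suppose that $A$ is Schur and that (3) is feasible with $\gamma=2$ and rate $r$. Let $0\le c<c_*$. Then $\mathbb E\|x_k\|^2\to0$ exponentially for every process whose conditional distributions given the past have means in $[\rho_l,\rho_u]^m$ and adjacent correlation at most $c$. If $r<1/d$, this includes all correlations.*

*ii) Let $r\ge1/d$. On every $d$-regular bipartite graph, there are scalar agents and a probability interval that satisfy the hypotheses of i), but for which the conclusion fails at $c=c_*$.*

*Proof.* i) By Lemma 1, the process is $\gamma'$-admissible with $\gamma'=2+2c(d-1)$. Thus (4) holds with rate $r(1+c(d-1))<1$, while $(I-\Pi)x_k$ decays exponentially because $A$ is Schur. If $r<1/d$, then $c_*>1$ and we may take $c=1$.

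ii) Take $\rho_l\le\rho_u=\rho=1/(d+1)$, $A=\sqrt r$ and $C=-\sqrt r/(2d\rho)$. Since $\lambda_N=2d$, we have $A+\rho\lambda_NC=0$ and

$$\Phi_\rho(1)=\frac{\gamma r(1-\rho)}{2d\rho}=\frac{\gamma r}{2}.$$

By Corollary 5 with $X=1$, (3) is feasible with $\gamma=2$ and rate $r$.

Because $r\ge1/d$, we have $c_*\le1$. Draw the $\theta_k$ independently from the distribution of Lemma 2 ii) with $c=c_*$, which corresponds to $\gamma=2/r$. For $x_0=u$, we obtain

$$\mathbb E\|x_k\|^2=\bigl(\mathbb E(A+\ell C)^2\bigr)^k=(\gamma r/2)^k=1.\qquad\blacksquare$$

By the remark after Corollary 5, part i) applies to every system that passes the test of [1]. No further optimisation is needed, since $r$ can be read off from (7) with $X=\tilde X$ and $\gamma=2$. For a given $\tilde X$, the graph enters the margin only through $\lambda_N$ and $d$.

### B. Exactness for Rank-One Coupling

Now let $C=bh^\top$ with $b,h\in\mathbb R^n$, as is the case when agents are coupled through a single input. For $\rho\in(0,1)$, keep $\sigma^2=\rho(1-\rho)$ and define

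$$\bar A_\lambda=A+\rho\lambda C,\qquad g_\lambda(k)=\lambda\,h^\top\bar A_\lambda^kb,\qquad\varphi(\lambda)=\sum_{k\ge0}g_\lambda(k)^2.$$

**Theorem 7.** *Let $C=bh^\top$ and $\rho_l=\rho_u=\rho\in(0,1)$. On every graph, the following are equivalent.*

*i) The MAS is $\lambda_N$-robustly stable. That is, it is mean-square stable for every process in which each link has conditional success probability $\rho$ given the past.*

*ii) The MAS is mean-square stable under simultaneous loss.*

*iii) $A$ is Schur and, for every $\lambda\in\Lambda$, $\bar A_\lambda$ is Schur and $\sigma^2\varphi(\lambda)<1$.*

*iv) $A$ is Schur and (3) is feasible for $\gamma=\lambda_N$ and some $r<1$, with the points of $\Lambda$ as intervals.*

*Proof.* The implication i) ⇒ ii) is immediate, and iv) ⇒ i) is Theorem 3.

ii) ⇒ iii). The initial states $\mathbf 1\otimes\xi_0$ show that $A$ is Schur. Let $L^0u=\lambda u$ with $\lambda\in\Lambda$ and $u\ne0$. Starting from $u\otimes\xi_0$, the state is $u\otimes\xi_k$, where

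$$\xi_{k+1}=(A+\ell_kC)\xi_k.$$

The $\ell_k$ are independent, with mean $\rho\lambda$ and variance $\nu\lambda^2$ for $\nu=\sigma^2$. Since $\mathbb E\xi_k=\bar A_\lambda^k\xi_0$ tends to zero for every $\xi_0$, the matrix $\bar A_\lambda$ is Schur.

Take $\xi_0=b$. The matrices $S_k=\mathbb E[\xi_k\xi_k^\top]$ satisfy

$$S_{k+1}=\bar A_\lambda S_k\bar A_\lambda^\top+\nu\lambda^2(h^\top S_kh)\,bb^\top.$$

This recursion is linear, time-invariant and finite-dimensional, so its convergence to zero is exponential. Hence $s=\sum_kh^\top S_kh$ is finite. Solving the recursion and summing over $k$ gives

$$s=\varphi(\lambda)/\lambda^2+\nu\,\varphi(\lambda)\,s.$$

If $\varphi(\lambda)>0$, this forces $\nu\varphi(\lambda)<1$. If $\varphi(\lambda)=0$, the same inequality is trivial.

iii) ⇒ iv). For $\varepsilon>0$ and $\lambda\in\Lambda$, let $X_\lambda\succ0$ solve

$$X_\lambda=\bar A_\lambda^\top X_\lambda\bar A_\lambda+\lambda\sigma^2hh^\top+\varepsilon I.$$

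Its series representation yields

$$\lambda C^\top X_\lambda C=\bigl(\sigma^2\varphi(\lambda)+O(\varepsilon)\bigr)hh^\top. \tag{9}$$

For small $\varepsilon$, (3b) therefore holds with $Y_0=hh^\top$ and $Y_1=0$. Fix such an $\varepsilon$ and set

$$Q(\xi,\omega)=\sigma^2(h^\top\xi)^2-\tau\|\omega-\rho\xi\|^2.$$

Then (3c) holds with equality. With $y=\omega-\rho\xi$ and $r=1$, the left side of (3a) minus its right side has the quadratic form

$$-\varepsilon\|\xi\|^2+2\lambda\,\xi^\top\bar A_\lambda^\top X_\lambda Cy+\lambda^2\|Cy\|_{X_\lambda}^2-\lambda\tau\|y\|^2.$$

For large $\tau$, this form is negative definite for each of the finitely many $\lambda\in\Lambda$. Hence (3a) also holds for some $r<1$. $\blacksquare$

*Remark.* The implication ii) ⇒ i) is false for general $C$. Consider the path with three agents, so that $\Lambda=\{1,3\}$. Let $n=7$, $\rho=1-\varepsilon$ and $\kappa=\varepsilon^{-1/7}$. Define $A$ and $C$ by

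$$(A+\ell C)e_j=\kappa(\ell-a_j)e_{j+1},\qquad a=(1,1,1,3,3,3,0),$$

for all $\ell$, where the $e_j$ are the unit vectors and $e_8=e_1$.

Under simultaneous loss, seven steps multiply the second moment at the eigenvalue $\lambda$ by $\kappa^{14}\prod_j\bigl(\rho(\lambda-a_j)^2+\varepsilon a_j^2\bigr)$. This is zero for $\lambda=0$ and $O(\varepsilon)$ for $\lambda\in\Lambda$. The system is thus stable for small $\varepsilon$.

With independent links, consider the event that the second link fails in steps 3 and 7 and nothing else fails in those seven steps. Its probability is $\varepsilon^2\rho^{12}$. If $L'$ is the Laplacian of the first link and $y=(1,-1,0)^\top$, then

$$L'(L^0-3I)^3(L'-I)(L^0-I)^2y=-24y.$$

For $x_0=y\otimes e_1$, it follows that $\mathbb E\|x_{7k}\|^2\ge(576\rho^{12})^k\|x_0\|^2$, which diverges for small $\varepsilon$.

The proof of Theorem 7 also covers intermediate levels of correlation.

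**Corollary 8.** *In the setting of Theorem 7, let $A$ and all $\bar A_\lambda$, $\lambda\in\Lambda$, be Schur, and let $\gamma\in[2,\lambda_N]$. The MAS is $\gamma$-robustly stable if $\gamma\sigma^2\varphi(\lambda)<\lambda$ for all $\lambda\in\Lambda$. On regular bipartite graphs, this inequality at $\lambda=\lambda_N$ is necessary.*

*Proof.* For sufficiency, repeat iii) ⇒ iv) with $Y_0=0$ and $Y_1=hh^\top/\gamma$. Condition (3b) again follows from (9), and (3a) and (3c) are unchanged. For necessity, repeat ii) ⇒ iii) with the distribution of Lemma 2 ii), for which $\nu=\gamma\sigma^2/\lambda_N$. $\blacksquare$

Bursty links have conditional probabilities that vary with the past. To obtain an explicit margin for this variation, define

$$H_2=\max_{\lambda\in\Lambda}\sqrt{\varphi(\lambda)},\qquad H_\infty=\max_{\lambda\in\Lambda}\ \max_{|\zeta|=1}\Bigl|\sum_{k\ge0}g_\lambda(k)\zeta^k\Bigr|.$$

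**Proposition 9.** *Let $C=bh^\top$, and let $A$ and all $\bar A_\lambda$, $\lambda\in\Lambda$, be Schur. Let $\delta$ and $\bar\sigma$ be the maxima of $|p-\rho|$ and $\sqrt{p(1-p)}$ over $p\in[\rho_l,\rho_u]$. If $\delta H_\infty+\bar\sigma H_2<1$, then the MAS is $\lambda_N$-robustly stable.*

*Proof.* Let $p_k$ be the conditional mean of $\theta_k$ given the past, and put

$$z_k=(D^\top\otimes h^\top)x_k,\qquad w_k=\operatorname{diag}(p_k-\rho\mathbf 1)z_k,\qquad\tilde w_k=\operatorname{diag}(\theta_k-p_k)z_k.$$

Then $x_{k+1}=\mathcal Ax_k+(D\otimes b)(w_k+\tilde w_k)$, where $\mathcal A=I\otimes A+\rho L^0\otimes C$ is Schur. With the singular value decomposition used earlier,

$$z_k=z_k^0+\sum_{j<k}G_{k-1-j}(w_j+\tilde w_j),\qquad G_k=\sum_ig_{\mu_i}(k)\,v_iv_i^\top,$$

where the free response $z^0$ is square summable.

Let $\|y\|_T^2=\sum_{k\le T}\mathbb E\|y_k\|^2$. By Parseval's identity, the response to $w$ has norm at most $\delta H_\infty\|z\|_T$. The $\tilde w_j$ are martingale differences with $\mathbb E\|\tilde w_j\|^2\le\bar\sigma^2\mathbb E\|z_j\|^2$, and $\sum_kG_k^\top G_k\preceq H_2^2I$. Their response therefore has norm at most $\bar\sigma H_2\|z\|_T$. Consequently,

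$$(1-\delta H_\infty-\bar\sigma H_2)\,\|z\|_T\le\|z^0\|_T\quad\text{for all }T.$$

Thus $\sum_k\mathbb E\|w_k+\tilde w_k\|^2<\infty$. Since $\mathcal A$ is Schur, $\sum_k\mathbb E\|x_k\|^2<\infty$ follows. $\blacksquare$

For $\delta=0$, this is the exact condition of Theorem 7. Every system that satisfies that condition thus also tolerates an explicit interval of probabilities, under arbitrary correlation.

## V. Application Examples

### A. Gain Limit for First-Order Consensus

Let $A=1$ and $C=-\kappa$ with $\kappa>0$. For $\rho_u=1$, convergence is shown in [1, Prop. 7] when $\kappa<2/\lambda_N$. We determine how the gain limit depends on the loss probability and the correlation.

**Proposition 10.** *Let the graph be connected, $\rho_l>0$ and $\gamma\in[2,\lambda_N]$. Put $\bar\lambda=\rho_u\lambda_N+(1-\rho_u)\gamma$. If $\kappa<2/\bar\lambda$, then every $\gamma$-admissible process satisfies*

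$$\mathbb E\|\Pi x_k\|^2\le\bigl(1-\rho_l\lambda_2\kappa(2-\kappa\bar\lambda)\bigr)^k\|\Pi x_0\|^2.$$

*If the graph is regular and bipartite, or if $\gamma=\lambda_N$, then $\kappa<2/\bar\lambda$ is also necessary for mean-square consensus under all such processes.*

*Proof.* Put $s=\rho_l\kappa(2-\kappa\bar\lambda)>0$ and $r=1-\lambda_2s$. Then $r\ge0$, because $s\le\rho_l/\bar\lambda\le1/\lambda_N$. Apply Theorem 3 on $[\lambda_2,\lambda_N]$ with $X_1=1$, $Y_0=0$, $Y_1=\kappa^2$ and

$$Q(\xi,\omega)=2\kappa\xi\omega-\lambda_N\kappa^2\omega^2-s\xi^2.$$

Condition (3b) holds with equality. Conditions (3a) and (3c) become

$$(1-\lambda s)\xi^2-\lambda(\lambda_N-\lambda)\kappa^2\omega^2\le r\xi^2,\qquad p\kappa\bigl(2-\kappa(p\lambda_N+(1-p)\gamma)\bigr)\ge s.$$

Both hold for $\lambda\in[\lambda_2,\lambda_N]$ and $p\in[\rho_l,\rho_u]$.

For necessity, Lemma 2 ii) with $\rho=\rho_u$ gives $\mathbb E(1-\kappa\ell)^2=1-\rho_u\lambda_N\kappa(2-\kappa\bar\lambda)$. This is at least one if $\kappa\ge2/\bar\lambda$. $\blacksquare$

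### B. Second-Order Agents

On an arbitrary graph, take $\rho_l=\rho_u=\rho\in(0,1)$ and

$$A=M(1),\qquad C=-\frac{2}{\lambda_N}e_2e_2^\top,\qquad\text{where }M(a)=\begin{bmatrix}0&1\\-\tfrac12&a\end{bmatrix}.$$

For $|a|<3/2$, the matrix $M(a)$ is Schur and $\sum_k(e_2^\top M(a)^ke_2)^2=3/(9/4-a^2)$. With $t=\lambda/\lambda_N$, we have $\bar A_\lambda=M(1-2\rho t)$ and

$$\varphi(\lambda)=\frac{12t^2}{9/4-(1-2\rho t)^2}.$$

Both $\varphi(\lambda)/\lambda$ and $\varphi(\lambda)$ increase with $t\in(0,1]$. By Theorem 7, the MAS is stable under all correlations if and only if $(1-2\rho)^2>3/8$. This includes $\rho=0.9$, on every graph.

For $\rho=3/4$, we have $\sigma^2\varphi(\lambda_N)=9/8$, so some correlations destabilise the system. On a $d$-regular bipartite graph with $d\ge2$, Corollary 8 and its proof give the exact threshold. Stability holds for all processes with conditional adjacent correlation at most $c$ if and only if

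$$c<\frac{8d-9}{9(d-1)}.$$

In contrast, the test of [1] is infeasible for every $\rho\ge5/8$, on every graph. By (7), a solution would make both $M(1)$ and $M(1-2\rho)$ strict contractions in the norm $\|\cdot\|_{\tilde X}$. Their product has trace $-2\rho$ and determinant $1/4$, so it is not Schur when $\rho\ge5/8$.

## VI. Conclusions

We have given an agent-sized test for mean-square stability under correlated, history-dependent packet loss that contains the test of [1]. It turns every certificate for independent links into the explicit margin (8), which is optimal in terms of the decay rate and the maximum degree. For rank-one coupling and a fixed conditional success probability, it decides stability under arbitrary correlation exactly. For general coupling or a non-degenerate probability interval, we have shown it to be sufficient, and lossless only with respect to block-repeated quadratic Lyapunov functions. An exact scalable criterion for those cases remains open.
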